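# Nearest-Pattern Domains of Attraction in Two-layer Associative Memory Networks

Claude

*Autonomous unpublished manuscript*

Abstract– **This paper asks how large the domains of attraction of a two-layer sigmoid network can be made. Niijima showed that, under inequality associative conditions and at sufficiently high gain, a polyhedron around each stored pattern is a domain of attraction. We show that the same network, under the same associative conditions, can perform nearest-pattern recall. Let any $m\ge2$ distinct binary patterns of length $n\ge 26(m+1)$ be given. We construct weights for which every pattern has an attractor within distance $\varepsilon$ and every binary input converges to the attractor of a nearest pattern. So does every analog input in the unit cube outside a set of volume at most $\delta$. Here $\varepsilon,\delta>0$ can be arbitrarily small, and recall takes $O(m\ln(n/(\varepsilon\delta)))$ synchronous steps. No hidden units are added, and the patterns need not be random, independent or well separated. If the time bound is dropped, the binary inputs other than the patterns can be divided among the attractors in any prescribed way. An example shows that $\delta$ cannot be zero. Our weights are asymmetric, include self-connections, and are large and finely tuned.**

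## I. Introduction

The quality of an associative memory depends on which patterns it can store and on which inputs it leads to them. For networks with one neuron per component of the pattern, rigorous results on the second question usually restrict the patterns. Komlós and Paturi [6] proved that the Hebb rule corrects $0.024n$ arbitrary errors when fewer than $n/(4\log n)$ random patterns are stored. Hillar and Tran [5] and Chaudhuri and Fiete [2] obtained very many robust memories from specially designed families. Enlarging the domains by learning was studied by Krauth and Mézard [7] and by Venkatesh, Pancha, Psaltis and Sirat [15]. Closer control of recall is available in other architectures, such as the Hamming network [8] and the memories of Dembo and Zeitouni [3] and Ramsauer et al. [13]. More recently, He and Li [4] certified ellipsoidal and polyhedral domains in a latent network equipped with an encoder and a controller.

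Our starting point is the work of Niijima [9], which treats sigmoid neurons, arbitrary binary patterns and analog inputs. Theorems 1 and 2 of [9] give a polyhedral domain of attraction around each pattern, and the learning method there is designed to enlarge it. This polyhedron contains only inputs that are corrected in one step. For some well separated patterns it fails to cover a single wrong bit, whatever the weights. The extended domains in [9] are preimages of such polyhedra, and their size is not estimated.

In this paper, we carry the enlargement to its limit when $n\ge26(m+1)$. We keep the network and the associative conditions of [9], and obtain domains that agree with the Voronoi cells of the patterns on all binary inputs and on all but an arbitrarily small volume of analog inputs. We also realize much more general partitions. To our knowledge, neither statement was known for a linear number of patterns in a network without hidden units, even for random patterns. The results are stated in Section II.

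Recurrent networks are known to compute and approximate very general functions; see Siegelmann and Sontag [14], Zhang, Lu and Zhao [17], and Abadie, Hutter and Bölcskei [1]. Those constructions use internal units whose initial values are set by the designer. Here every neuron starts with a component of the noisy input and must finish with a component of the recalled pattern. Our main task is to borrow neurons for a computation and to return them afterwards. The weights that do this are defined in Section III and analyzed in Section IV.

Nearest-pattern recall is proved in Section V, and prescribed domains are obtained in Section VI. Section VII gives examples, and Section VIII discusses the limitations.

## II. Inequality Associative Conditions and Domains of Attraction

We iterate the map $\varphi$ given by

$$\varphi_i(x)=f(W_i\cdot x-\theta_i),\qquad f(t)=\frac1{1+e^{-t}},\qquad i=1,\dots,n. \tag{1}$$

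As in [9], the weights need not be symmetric and self-connections are allowed. For distinct patterns $x^1,\dots,x^m\in\{0,1\}^n$, the inequality associative conditions are

$$\varphi_i(x^\nu)\ge1-\varepsilon\ \text{ if }x_i^\nu=1,\qquad \varphi_i(x^\nu)\le\varepsilon\ \text{ if }x_i^\nu=0. \tag{2}$$

The domain of attraction found in [9], for $0<\rho<1$ and sufficiently high gain, is

$$D_\rho(x^\nu)=\{x : |W_i\cdot(x-x^\nu)|\le\rho\,|W_i\cdot x^\nu-\theta_i|,\ i=1,\dots,n\}.$$

Let $\nu(x)$ be the index of the pattern nearest to $x$ in the Euclidean norm $\|\cdot\|$, with ties resolved in favor of the smallest index. Our main result is the following.

**Theorem 1:** Let $m\ge2$ and $n\ge26(m+1)$. For any distinct $x^1,\dots,x^m\in\{0,1\}^n$ and any $\varepsilon,\delta\in(0,1/2)$, there are weights with the following properties.

(a) The conditions (2) hold.

(b) Each $x^\nu$ has a compact convex neighborhood $U_\nu$ in $[0,1]^n$ which $\varphi$ maps into itself with Lipschitz constant at most $\varepsilon$. The unique fixed point $x^{\nu,*}\in U_\nu$ satisfies $\|x^{\nu,*}-x^\nu\|\le\varepsilon$.

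(c) For every $x\in\{0,1\}^n$, and for every $x\in[0,1]^n$ outside a set of volume at most $\delta$, the orbit of $x$ enters $U_{\nu(x)}$ and converges to $x^{\nu(x),*}$.

(d) The entry in (c) occurs within $O(m\ln(n/(\varepsilon\delta)))$ steps, with an absolute implied constant.

*Proof:* See Section V. □

In particular, the network corrects any set of errors smaller than half the minimum Hamming distance of the patterns, which is the best guarantee possible for any decoder. Since domains of attraction are disjoint, no family of domains containing ours can gain a binary input, or more than $\delta$ in total volume within the cube.

The nearest-pattern rule can be replaced by others.

**Theorem 2:** Under the assumptions of Theorem 1, let $\chi:[0,1]^n\to\{1,\dots,m\}$ satisfy $\chi(x^\nu)=\nu$. Suppose that on nonbinary inputs $\chi$ is a Borel function of $m$ linear forms in $x$. Its values at binary inputs other than the patterns are arbitrary. Then there are weights satisfying (a), (b) and (c) with $\chi(x)$ in place of $\nu(x)$.

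*Proof:* See Section VI. □

Theorem 2 permits a direct comparison with the network learned in [9]. Projecting a weight vector onto the span of the patterns lowers its norm and changes no other term of the functional (26) of [9]. Hence the learned network depends on $x$ only through the forms $x^\nu\cdot x$, as does $\nu(x)$. We may therefore let $\chi$ follow that network wherever it recalls a stored pattern, and put $\chi=\nu(\cdot)$ elsewhere. On all binary inputs, and on the cube up to volume $\delta$, the new network keeps every recall of the old one and replaces every failure to recall by nearest-pattern recall.

## III. Learning Method

Put $s=2x-(1,\dots,1)$. The cube becomes $C=[-1,1]^n$, binary vectors become its vertices, and the patterns become $s^1,\dots,s^m$. The networks (1) are exactly the maps

$$\Phi_j(s)=\tanh h_j(s)$$

with affine *fields* $h_j$, where $W_j\cdot x-\theta_j=2h_j(s)$. Volumes are normalized so that $C$ has volume 1.

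We divide the neurons into four groups.

- *Guards* hold part of a pattern and impose that pattern on the other neurons. They can instead take a neutral state, which leaves the others free.
- *Recorders* save the relevant features of the input during the first step.
- *Workers* compute the answer while the guards are neutral.
- *Markers* distinguish the patterns from other vertices in their span.

### Guards and the test function

Let $E$ be the linear span of the $s^\nu$, of dimension $r\le m$. In a matrix whose rows are $r$ independent patterns, choose $r$ columns whose determinant has maximal absolute value, and call this value $D/2$. Thus $2\le D\le2\,m!$. By Cramer's rule, every column is a combination of the chosen ones with coefficients in $[-1,1]\cap(2/D)\mathbb Z$.

Let $\pi^0(s)$ be the vector of $E$ that agrees with $s$ on the chosen coordinates. The set $G$ of guards consists of these coordinates and one more, $g$. Define

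$$\pi(s)=\pi^0(s)+\tfrac12s_g^1\,\bigl(s_g-\pi^0_g(s)\bigr)\,s^1 .$$

This is an oblique version of the projection used by Personnaz, Guyon and Dreyfus [10]. Let $\sigma$ be $s^1_G$ with coordinate $g$ reversed. The linear map $\pi$ takes values in $E$, depends only on $s_G$, and satisfies

$$\pi(s)=s\ \text{ on }E,\qquad \pi(s)=0\ \text{ if }s_G=\pm\sigma,\qquad \|\pi(s)\|_\infty\le2m\|s\|_\infty. \tag{3}$$

Also, $D\pi$ has integer entries. The states $\pm\sigma$ are the neutral states.

Renumber the neurons so that $1,\dots,3m+1$ are not guards. The markers are $1,\dots,m$, the recorders form the set $A=\{m+1,\dots,3m+1\}$, and all remaining neurons outside $G$ are workers.

Let $q$ be the odd number in $\{m,m+1\}$, and fix a set $Q$ of $q$ workers. Since $2^q>2m$, some $\gamma\in\{\pm1\}^Q$ differs from all the vectors $\pm s_Q^\nu$. Write $\bar s=q^{-1}\sum_{j\in Q}\gamma_js_j$. Then

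$$|\bar s^\nu|\le1-2/q. \tag{4}$$

Put $N=12mqD$, and let $c_j=N^{-j}$ for $j>m$. At every vertex, the sum $\alpha(s)=\sum_{j\in A}c_js_j$ has absolute value between $N^{-m-1}/2$ and $2N^{-m-1}$. For $\nu\le m$, choose the sign of $c_\nu=\pm N^{-\nu}$ so that

$$\vartheta_\nu=-\frac{\alpha(s^\nu)}{c_\nu s^\nu_\nu}>0 . \tag{5}$$

Then $N^{-m}/2\le\vartheta_\nu\le1$. With $v(s)=s-\pi(s)$, define the linear test function

$$\ell(s)=\overline{v(s)}+\sum_{j=1}^nc_jv_j(s).$$

**Lemma 1:** The function $\ell$ vanishes on $E$ and satisfies $|\ell(s)|\le6m\|s\|_\infty$. Moreover,

$$|\ell(s)-\overline{v(s)}|\le\frac1{4q}\qquad\text{on }C, \tag{6}$$

and $|\ell(s)|\ge N^{-n-1}$ at every vertex outside $E$.

*Proof:* We have $v=0$ on $E$ and $\|v\|_\infty\le3m$ on $C$. Hence $|\sum c_jv_j|\le6m/N=1/(2qD)$ on $C$, which gives the first three assertions.

At a vertex outside $E$, the vector $Dv$ is integral and nonzero. If $\bar v\ne0$, then $|\bar v|\ge1/(qD)$, so $|\ell|\ge1/(2qD)$. If $\bar v=0$ and $v_j$ is the first nonzero component, then $|\ell|\ge N^{-j}(1/D-6m/N)\ge N^{-n-1}$. □

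### The weights

Fix $L\ge c_*\ln(n/(\varepsilon\delta))$, where $c_*$ is a sufficiently large absolute constant, and put

$$\tau=1-\tanh L,\qquad \Delta=\frac{\delta\tau}{4N^{n+1}},\qquad \kappa=\frac{\Delta}{8m^2},\qquad \eta=\frac{\kappa}{100m},\qquad B=\ln\frac1\eta .$$

Define $L_\nu\ge L$ by $1-\tanh L_\nu=\vartheta_\nu\tau$.

If a linear form has a coefficient of absolute value at least $c$, the part of $C$ where its absolute value is below $b$ has volume at most $b/c$. The coefficients of $\ell$ on $Q$ are at least $1/(2q)$ in absolute value. Therefore

$$\operatorname{vol}\{s\in C:|\ell(s)|<\Delta\}\le2q\Delta\le\delta/4. \tag{7}$$

*Recorders.* Let $a_0,\dots,a_m$ be linear forms bounded by 1 in absolute value on $C$. They will be specified in Sections V and VI. The forms $\pi_i$, $i\in A$, span a space of dimension at most $m$. Choose among them a basis with maximal absolute determinant. Attach $a_0,\dots,a_m$ to $m+1$ recorders outside this basis, and attach the zero form to the other recorders. If $a_{(i)}$ is attached to $i$, put

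$$h_i=L\pi_i+\eta\,a_{(i)},\qquad i\in A.$$

We call $y(s)=(\tanh h_i(s))_{i\in A}$ the *record* of $s$. By Cramer's rule again,

$$a_\nu=\sum_{i\in A}J_{\nu i}h_i\qquad\text{with}\qquad\sum_i|J_{\nu i}|\le\frac{m+1}\eta. \tag{8}$$

In particular, the record determines every $a_\nu(s)$.

*Markers.* With $\psi_j^\nu=(1-s_j^\nu\pi_j)/2$, put

$$h_\nu=s^\nu_\nu\Bigl(L_\nu+B\sum_{j\ne\nu}\psi_j^\nu-(2L_\nu+Bn)\psi_\nu^\nu\Bigr),\qquad\nu=1,\dots,m.$$

At a vertex $s\in E$, the number $\psi_j^\nu(s)$ is the indicator of $s_j\ne s_j^\nu$. Hence $s_\nu h_\nu(s)$ equals $L_\nu$ if $s=s^\nu$, and is at least $L_\nu+B$ at every other vertex of $E$.

*Workers.* Put

$$h_j=K\pi_j+g_j,$$

where the $g_j$ are affine functions of the recorders and workers, to be chosen in Section IV. We designate $m$ workers $j(1),\dots,j(m)$ outside $Q$ as output neurons.

*Guards.* For $j\in G$, put

$$h_j=\Lambda(\sigma_j\ell+\kappa\omega_j),\qquad \omega_j(s)=(m+1)\pi_j(s)+\sum_{\mu=1}^ms_j^\mu\,\frac{1+s_{j(\mu)}}2 .$$

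Since $|\omega_j|\le4m^2$ on $C$, the guards obey two rules.

- **(G1)** If $|\ell|\ge\Delta$, then $h_j$ has the sign of $\sigma_j\ell$.
- **(G2)** If $|\ell|\le\kappa/4$ and $|\omega_j|\ge1/2$, then $h_j$ has the sign of $\omega_j$.

In both cases $|h_j|\ge\Lambda\kappa/4$.

For a vertex $s\in E$, let $\tilde s$ equal $s$ on guards and workers and $\Phi(s)$ on markers and recorders. This point does not depend on the $g_j$, $K$ or $\Lambda$.

**Lemma 2:** Fix any $g_j$.

(i) For each vertex $s\in E$, we have $\|\tilde s-s\|_\infty\le2\tau$, and $\Phi(s)\to\tilde s$ as $K,\Lambda\to\infty$. If $s$ is a pattern, then $|\ell(\tilde s)|\le6m\eta$. Otherwise $|\ell(\tilde s)|>\Delta$.

(ii) Let $U_\nu$ consist of the $s\in C$ that lie within sup-distance $2\eta$ of the segment $[s^\nu,\tilde s^\nu]$ and satisfy $\|s_G-s_G^\nu\|_\infty\le\eta'$. For a small enough $\eta'>0$ and all large $K,\Lambda$, properties (a) and (b) hold with these sets.

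*Proof:* (i) At $s$ we have $\ell=0$, $s_j\omega_j\ge1$ and $\pi(s)=s$. This gives the limit.

Up to an error of $\eta$ in each coordinate, $\tilde s$ is obtained from $s$ by multiplying the recorders by $1-\tau$ and, only when $s=s^\nu$, marker $\nu$ by $1-\vartheta_\nu\tau$. This gives the distance bound. The coefficient of $\ell$ at a marker or recorder $j$ is $c_j$. Thus, up to an error of $6m\eta$, the value $\ell(\tilde s^\nu)$ is

$$-\tau\alpha(s^\nu)-c_\nu\vartheta_\nu\tau s_\nu^\nu,$$

which vanishes by (5). For any other vertex of $E$, the value is $-\tau\alpha(s)$ up to the same error, and $\tau|\alpha(s)|\ge2\Delta$.

(ii) Choose $\eta'$ so that on $U_\nu$ we have $\|\pi(s)-s^\nu\|_\infty\le1/(2m+2)$, and the terms involving $\pi$ change each marker or recorder field by at most $\eta$ from its value at $s^\nu$. On $U_\nu$ we then have $|\ell|\le18m\eta\le\kappa/4$ and $s_j^\nu\omega_j\ge1/2$. Consequently $s_j^\nu h_j\ge\Lambda\kappa/4$ for guards, and $s_j^\nu h_j\ge K/2-\max_C|g_j|$ for workers. For these neurons, $\Phi_j\to s_j^\nu$ and $\nabla\Phi_j\to0$ uniformly on $U_\nu$ as $K,\Lambda\to\infty$.

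A marker or recorder field stays within $3\eta$ of its value at $s^\nu$ and satisfies $s_j^\nu h_j\ge L-1$. The slope of $\tanh$ there is at most $4e^{-2(L-1)}\le1/3$, so $\Phi_j$ stays within $\eta$ of $\tilde s_j^\nu$. This proves (a) and $\Phi(U_\nu)\subset U_\nu$.

The gradients of these fields have norm at most $2m(Bn+\max_\mu L_\mu)+1=O(Ln^5)$. The Jacobian of $\Phi$ on $U_\nu$ therefore has norm $O(Ln^6e^{-2L})+o(1)$, which is at most $\varepsilon$ for large $K,\Lambda$. Finally, $U_\nu$ is compact and convex, and lies within Euclidean distance $4\tau\sqrt n\le\varepsilon$ of $s^\nu$. The contraction mapping theorem gives (b). □

## IV. Recall Process

We first describe what the workers can compute. A *program* has an input $y\in(-1,1)^A$ and finitely many real registers, with

$$\xi_k(0)=0,\qquad \xi_k(t+1)=F_k(u_k(t)).$$

The argument $u_k(t)$ is a fixed affine function of the registers at step $t$. At $t=0$ only, an affine function of $y$ is added to it. Each $F_k$ is one of

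$$u,\qquad u^2,\qquad e^u,\qquad ue^{1-u},\qquad H(u),$$

where $H(u)=1$ for $u>0$ and $H(u)=0$ otherwise. The *size* of a program counts 3 for each register of type $u^2$ and 2 for every other register.

Among the registers of type $H$ there are $m$ outputs $w_1,\dots,w_m$. Every other register of type $H$ has a designated resting value. The program *decides $y$ with answer $\nu$ in time $T\ge3$* if:

- no argument of $H$ is zero for $t\le T+1$;
- at steps $T,T+1,T+2$, we have $w_\nu=1$, the other outputs are 0, and the remaining registers of type $H$ have their resting values.

For fixed $T$ and $\nu$, these inputs form an open set. We shall often use a clock register with value $t$, and flags $e_k(t+1)=H(t-k+3/2)$. For $k\ge1$, we have $e_k(t)=1$ exactly when $t\ge k$.

While the guards are neutral, (3) shows that the workers obey

$$s_j(t+1)=\tanh g_j(s(t)). \tag{9}$$

Their state at time 1 is not under our control. Call it *admissible* if there is a vertex $s^0$ such that each worker $j$ has one of the values $1$, $-1$ or $\tanh g_j(s^0)$.

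**Lemma 3:** Suppose that a program of size at most $15m+8$ decides every point of a compact set $Y_\nu\subset(-1,1)^A$ with answer $\nu$ in time $T$, for $\nu=1,\dots,m$. Then there are states $z^\nu$ of the workers outside $Q$, with $z^\nu_{j(\nu)}=1$ and $z^\nu_{j(\mu)}=-1$ for $\mu\ne\nu$, having the following property.

Given any $\beta_\nu^0,\beta_\nu^1\in(-1,1)$, the $g_j$ can be chosen so that, whenever (9) is run from an admissible state at time 1, with $s_A(1)\in Y_\nu$ and $\|s_A(t)\|_\infty\le\eta$ for $t\ge2$:

(i) $|\bar s(t)|>1/(2q)$ for $1\le t\le T+3$, and $\bar s(T+3)>0$;

(ii) for $i=0,1$, the worker state at time $T+4+i$ is at sup-distance less than $\eta$ from $(z^\nu,\beta_\nu^i\gamma)$.

*Proof:* The construction is given in the Appendix. □

There are finitely many admissible states, and the relevant recorder sequences form a compact set. By continuity, (i) and (ii) also hold for all initial states sufficiently near an admissible one.

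For a vertex $s$ that is not a pattern, put $s'=s$ if $s\notin E$, and $s'=\tilde s$ if $s\in E$.

**Lemma 4:** Let $\mathcal K\subset C$ be a compact set on which $|\ell|\ge\Delta$ and no $\pi_j$ vanishes. Suppose that a program of size at most $15m+8$ decides, in time $T$, the records of all points of $\mathcal K$ and of all the points $s'$. Then the $g_j$, $K$ and $\Lambda$ can be chosen so that (a) and (b) hold and, within $T+7$ steps:

- each $s\in\mathcal K$ enters $U_\nu$, where $\nu$ is the answer for $y(s)$;
- each vertex $s$ that is not a pattern enters $U_\nu$, where $\nu$ is the answer for $y(s')$.

*Proof:* For each vertex $s\in E$ that is not a pattern, add to $\mathcal K$ a small closed neighborhood of $\tilde s$ in $C$. The hypotheses persist, by Lemma 2(i), the identity $\pi(\tilde s)=s$, and openness of the decided sets. For large $K,\Lambda$, the vertex $s$ enters this neighborhood in one step. It therefore suffices to treat, in $T+6$ steps, the points of $\mathcal K$ and the vertices outside $E$. Their records split into compact sets $Y_\nu$, to which we apply Lemma 3.

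*Choice of $\beta_\nu^i$.* Let $P_\nu^0(\beta)\in C$ be the following state. The guards equal $\sigma$, the markers have the outputs produced by $\pi=0$, the recorders equal 0, and the workers equal $(z^\nu,\beta\gamma)$. Let $P_\nu^1(\beta)$ be the same state with guards $s_G^\nu$.

By (6), the values of $\ell$ at these states are within $1/(4q)$ of $\beta$ and of $\beta-\bar s^\nu$, respectively. By (4), both change sign between $\beta=-1$ and $\beta=1$. Choose $\beta_\nu^i\in(-1,1)$ with

$$\ell(P_\nu^i(\beta_\nu^i))=0,$$

and take the corresponding $g_j$ from Lemma 3.

We first follow the orbit with $\tanh$ replaced by the sign function in the guards.

*Time 1.* The input satisfies $|\ell|\ge\Delta$, by hypothesis or by Lemma 1. By (G1), the guards become neutral. The recorders hold the record of the input.

As $K\to\infty$, each worker with $\pi_j\ne0$ at the input tends to $\pm1$, uniformly over our inputs. The case $\pi_j=0$ occurs only at a vertex $s^0$, and gives the value $\tanh g_j(s^0)$. We fix $K$ large enough for Lemma 2 and for the conclusions of Lemma 3 to apply to these worker states.

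*Times 2 to $T+4$.* Suppose that the guards are neutral up to time $t\le T+3$. At time $t+1$, the recorders are at most $\eta$ in absolute value, the markers have their values for $\pi=0$, and the workers follow (9). By (6) and Lemma 3(i), $\ell(s(t))$ has the sign of $\bar s(t)$ and absolute value above $1/(4q)\ge\Delta$. Thus the guards are neutral at time $t+1$. By induction they stay neutral through time $T+4$, when they equal $+\sigma$.

*The last two steps.* By Lemma 3(ii), $s(T+4)$ is within $\eta$ of $P_\nu^0(\beta_\nu^0)$. Hence $|\ell|\le6m\eta\le\kappa/4$ and $|\omega_j-s_j^\nu|\le m\eta$. By (G2), the guards equal $s_G^\nu$ at time $T+5$.

The other neurons at time $T+5$ were still computed from neutral guards. So $s(T+5)$ is within $\eta$ of $P_\nu^1(\beta_\nu^1)$. Again $|\ell|\le\kappa/4$, and now $\pi=s^\nu$ and $s_j^\nu\omega_j\ge1$. At time $T+6$, the guards therefore remain $s_G^\nu$. Every other coordinate is within $\eta$ of $\tilde s^\nu$, by the estimates in Lemma 2(ii). Thus $s(T+6)$ lies in $U_\nu$, with a uniform margin relative to $C$.

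Along all these orbits, $|\sigma_j\ell+\kappa\omega_j|\ge\kappa/4$ at times $0,\dots,T+5$. Induction over these finitely many steps shows that the true orbits converge uniformly to them as $\Lambda\to\infty$. A large finite $\Lambda$ completes the proof. □

## V. Network with Nearest-Pattern Recall

*Proof of Theorem 1:* Take

$$L=c_*\ln\frac n{\varepsilon\delta},\qquad a_0=0,\qquad a_\nu(s)=\frac{s^\nu\cdot s}n,\qquad\zeta=\frac\delta{nm^3}.$$

The nearest patterns are those with the largest $a_\nu$. For large $c_*$, we have $2\tau\le\zeta/8$.

Let $\mathcal K$ be the subset of $C$ defined by

$$|\ell|\ge\Delta,\qquad|a_\nu-a_\mu|\ge m\zeta\ \ (1\le\nu<\mu\le m),\qquad|\pi_j|\ge\zeta\ \ (1\le j\le n).$$

Each $a_\nu-a_\mu$ has a coefficient $\pm2/n$. Each $\pi_j$ has a coefficient of absolute value at least $1/(m+1)$, because $|\pi_j(s^1)|=1$ and $|G|\le m+1$. With (7), the excluded volume is at most

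$$\frac\delta4+\frac{nm^3\zeta}4+n(m+1)\zeta<\delta .$$

On $\mathcal K$ and at the vertices, the largest of the numbers $a_\nu-\nu\zeta$ has index $\nu(x)$ and exceeds the others by at least $\zeta$. Replacing a vertex $s$ by $s'$ keeps this index and leaves a lead of at least $3\zeta/4$. We need a program that finds this index from the record.

*Inverting the recorders.* On $C$, the recorder fields satisfy $|h_i|\le M:=2mL+1$. Two registers for each $i\in A$ generate the argument sequences

$$u_i^\pm(0)=\frac{1\pm y_i}2,\qquad u_i^\pm(t+1)=u_i^\pm(t)\,e^{1-u_i^\pm(t)} .$$

Each sequence starts in $[e^{-2M}/2,1)$, increases, and stays at most 1. While $u\le1/2$, it grows by a factor of at least $e^{1/2}$ per step. Also, $1-ue^{1-u}\le(1-u)^2$. It follows that

$$1-u_i^\pm(t)\le2^{-2^k}\qquad\text{for }t\ge\lceil4M\rceil+k. \tag{10}$$

Use linear registers

$$S_\nu(t+1)=S_\nu(t)+\frac12\sum_{i\in A}J_{\nu i}\bigl(u_i^+(t)-u_i^-(t)\bigr).$$

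The quantity $\ln(u_i^+/u_i^-)$ starts at $2h_i$ and changes by $-(u_i^+-u_i^-)$ at each step. Hence (8) gives

$$S_\nu(t)=a_\nu-\frac12\sum_{i\in A}J_{\nu i}\ln\frac{u_i^+(t)}{u_i^-(t)} .$$

In particular, the $S_\nu$ are uniformly bounded. By (8) and (10), we have $|S_\nu(t)-a_\nu|\le\zeta/8$ for all $t\ge T-2$, where

$$T=\lceil4M\rceil+O\Bigl(\ln\ln\frac m{\eta\zeta}\Bigr)=O(mL).$$

*Selecting the maximum.* Put $b=2\zeta^{-1}\ln m$, and let $M'$ bound all the $b|S_\nu|$. With a clock and two flags, define

$$Z_\nu(t+1)=\exp\bigl(b(S_\nu(t)-\nu\zeta)-M'(1-e_{T-2}(t))\bigr),$$

$$w_\nu(t+1)=H\Bigl(Z_\nu(t)-\sum_{\mu\ne\nu}Z_\mu(t)-2(1-e_{T-1}(t))\Bigr).$$

For $t\le T-2$, all $Z_\nu(t)$ lie in $[0,1]$, so the arguments of the outputs are at most $-1$. For $t\ge T-1$, the register $Z_\nu(t)$ with the correct index is at least $m$ times each of the others. The argument of that output is then positive, and the other arguments are negative.

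The program thus decides all required records correctly in time $T$. It has $2(2m+1)+3m+3$ registers, so its size is $14m+10\le15m+8$. Lemma 4 gives (a)–(d), the patterns themselves being already in their sets $U_\nu$. □

## VI. Network with Prescribed Domains of Attraction

To obtain an arbitrary rule, we store a finite table in one real parameter. The devices used for this are known: Piantadosi [11] fits data with the logistic map, and Yarotsky [16] uses irrational windings of a torus. We need Kronecker's theorem in the following form. If $\lambda_1,\dots,\lambda_k$ are linearly independent over $\mathbb Q$, then the points $\Omega(\lambda_1,\dots,\lambda_k)$, $\Omega>0$, are dense in the torus.

*Proof of Theorem 2:* Let $a_1,\dots,a_m$ be the given forms, written in the variable $s$ with constants dropped, and rescaled to be bounded by 1 on $C$. Put $a_0=\sum_j2^{-j}s_j$, and increase $L$ until $2\tau<2^{-n}$. Then $a_0$ takes distinct values at the points $s'$.

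By (7) and inner regularity, there are compact sets $\mathcal K_\nu\subset\chi^{-1}(\nu)$ of total volume above $1-\delta/2$ which avoid the slab $|\ell|<\Delta$, the vertices, and all hyperplanes $\pi_j=0$ and $a_0=a_0(s')$. Since the record determines $a_0,\dots,a_m$, the compact sets

$$Y_\nu=y(\mathcal K_\nu)\cup\{y(s'):\chi(s)=\nu\}$$

are disjoint.

*Reduction to a finite table.* Choose $c\in(1/2,1)$ so that none of the numbers $c(1+y_i(s'))/2$ is a dyadic rational. For some $k\ge1$, the first $k$ binary digits of the numbers $c(1+y_i)/2$, $i\in A$, determine the index $\nu$ on $\bigcup Y_\nu$.

The recorder fields are nonconstant. Hence the inputs for which one of these numbers is a multiple of $2^{-k}$ lie on finitely many hyperplanes. Remove thin open slabs around these hyperplanes from $\bigcup\mathcal K_\nu$, leaving a compact set $\mathcal K$ of volume above $1-\delta$.

Let $T>k+2$ be chosen below, and let $[t=0]$ denote the indicator of step 0. Define

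$$u_i(t)=\xi_i(t)-b_i(t)+[t=0]\,c(1+y_i)/2,$$

$$\xi_i(t+1)=2u_i(t),\qquad b_i(t+1)=H\bigl(u_i(t)-\tfrac12-2^{T+2}e_k(t)\bigr).$$

For our records, $b_i(1),\dots,b_i(k)$ are the required digits, and $b_i(t)=0$ for $k<t\le T+2$. No argument of $H$ vanishes. The digits are encoded injectively by the integer

$$I=\sum_{i\in A}\sum_{t=1}^k4^{ki+k-t}b_i(t).$$

Only finitely many values of $I$ occur, and each has a well-defined label $\nu_I$.

*Storing the table.* The functions $c'\mapsto\sqrt{c'+I}$ are analytic on $(0,\infty)$. They are linearly independent, as one sees by continuing a putative relation to its rightmost branch point. Each nontrivial rational combination therefore has only countably many zeros. We can thus fix $c'>0$ for which the numbers $\sqrt{c'+I}$ are independent over $\mathbb Q$. By Kronecker's theorem, some $\Omega>0$ satisfies

$$100^{-\nu_I}<\sin^2\bigl(\Omega\sqrt{c'+I}\bigr)<2\cdot100^{-\nu_I}\qquad\text{for all }I. \tag{11}$$

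Put $\iota=\Omega^24^{-(T-2-k)}$. Use two registers $X(t+1)=V(t)$ and $X'(t+1)=V(t)^2$, with the common argument

$$V(t)=4X(t)-4X'(t)+\iota\Bigl(\sum_{i\in A}4^{ki}b_i(t)+[t=0]\,4^{-k}c'\Bigr).$$

As $T\to\infty$, we have $V(k)=\iota(c'+I)+O(\iota^2)$. From step $k$ on, $V$ follows the map $V\mapsto4V(1-V)$. Therefore

$$V(T-2)=\sin^2\bigl(2^{T-2-k}\arcsin\sqrt{V(k)}\bigr)\longrightarrow\sin^2\bigl(\Omega\sqrt{c'+I}\bigr).$$

Fix $T$ so large that $V(T-2)$ satisfies the bounds in (11) for every $I$. Then $V(T-2)$, $V(T-1)$ and $V(T)$ lie strictly between $100^{-\nu_I}$ and $32\cdot100^{-\nu_I}$.

*Reading the answer.* Put

$$w_\nu(t+1)=H\Bigl((X(t)-100^{-\nu})(40\cdot100^{-\nu}-X(t))-M''(1-e_{T-1}(t))\Bigr).$$

The argument is affine in the registers because $X^2=X'$. A large $M''$ makes it negative for $t<T-1$. For $t=T-1,T,T+1$, it is positive when $\nu=\nu_I$ and negative otherwise.

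Counting the clock and the two flags, there are $5m+7$ registers, one of them a square. The size is $10m+15\le15m+8$, and Lemma 4 applies. □

## VII. Examples

Our first example measures the gain over the regions $D_\rho$. Let $n=2k+1\ge131$, and store the four patterns

$$(\underbrace{a,\dots,a}_k,\ \underbrace{b,\dots,b}_k,\ a\oplus b),\qquad a,b\in\{0,1\}.$$

Take any weights satisfying (2), and any $\rho<1$. On $D_\rho(x^\nu)$, each field has the same sign as at $x^\nu$. Suppose that each of the four regions contained its pattern with the last bit reversed. Then the sign of the last field at $(a,\dots,a,b,\dots,b,0)$ would compute $a\oplus b$, which no affine function can do.

Thus the regions $D_\rho$ cannot guarantee the correction of even one error. The minimum distance is $k+1$, so the network of Theorem 1 corrects any $\lfloor(n-1)/4\rfloor$ errors.

The second example shows that the exceptional volume in Theorem 1 is necessary.

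**Theorem 3:** Let $n\ge2$, and take the patterns $x^1=(1,0,0,\dots,0)$, $x^2=(0,1,0,\dots,0)$ and $x^3=0$. No network (1) has attracting fixed points $x^{\nu,*}$ with $\|x^{\nu,*}-x^\nu\|<1/2$ such that almost every $x\in[0,1]^n$ converges to $x^{\nu(x),*}$.

*Proof:* Suppose that such a network exists. Let $\mathcal V_\nu$ be the closed Voronoi cell of $x^\nu$ in the cube. The domain of attraction of $x^{\nu,*}$ is relatively open and agrees with $\mathcal V_\nu$ up to a null set. It is therefore a dense subset of $\mathcal V_\nu$. Since it is invariant, continuity gives $\varphi(\mathcal V_\nu)\subset\mathcal V_\nu$.

Hence $\varphi$ preserves $\mathcal V_1\cap\mathcal V_3=\{x_1=1/2,\ x_2\le1/2\}$. The first field vanishes on this set, so

$$W_1\cdot x-\theta_1=k_1(x_1-1/2).$$

The fixed point near $x^1$ forces $k_1>0$. The same argument applies to the second neuron. The set $\{x_1>1/2,\ x_2>1/2\}$ is then invariant. It has volume $1/4$, and its closure contains none of the three fixed points. This is a contradiction. □

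## VIII. Concluding Remarks

For $n\ge26(m+1)$, the two-layer network can satisfy the inequality associative conditions and recall the nearest of $m$ arbitrary binary patterns. It does so for all binary inputs and for all but an arbitrarily small volume of analog inputs. In the same range, every partition of the binary inputs that assigns each pattern to itself is realized by domains of attraction.

These results concern what the network can do, and the weights are constructed directly rather than by the penalty method. They are large and finely tuned, and we claim no bound on their size and no tolerance to noise during recall. The exceptional analog inputs include a thin slab through the stored patterns, so we do not claim a larger Euclidean ball of attraction than [9]. It remains open how far the constant 26 can be lowered, and whether comparable domains can be obtained with moderate or symmetric weights.

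## Appendix

*Proof of Lemma 3:* We enlarge the program by a clock, the flags $e_{T-2}$ and $e_T$, and the registers

$$w_\mu'(t+1)=H\bigl(w_\mu(t)+e_T(t)-3/2\bigr).$$

Thus $w'=0$ at step $T$, and $w'=w$ at steps $T+1$ and $T+2$. The size increases by $2m+6$.

*Representing registers.* We use difference quotients of the activation function, a standard device in approximation theory [12]. Put

$$\mathcal E_\lambda(u)=\tanh(u/2+\ln\lambda)=-1+2\lambda^2e^u+O(\lambda^4).$$

As $\lambda\downarrow0$,

$$\frac{\tanh\lambda u-\tanh0}\lambda\to u,\qquad\frac{\tanh(1+\lambda u)+\tanh(1-\lambda u)-2\tanh1}{\lambda^2\tanh''(1)}\to u^2,$$

$$\frac{\mathcal E_\lambda(u+\ln2)-\mathcal E_\lambda(u)}{2\lambda^2}\to e^u,\qquad\frac{\mathcal E_\lambda(1-u+\lambda u)-\mathcal E_\lambda(1-u)}{2\lambda^3}\to ue^{1-u},$$

$$\frac{\tanh(u/\lambda)-\tanh(-1/\lambda)}2\to H(u).$$

The convergence is uniform on compact sets, which must exclude 0 in the last formula.

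Assign one worker to each occurrence of $\tanh$ or $\mathcal E_\lambda$ in a numerator. The displayed linear combination of these workers is the *decoded value* of the register. The first neuron of $w_\mu$ is $j(\mu)$. We use two further facts.

- The coefficients in each combination sum to zero. Setting all its neurons to 1 therefore gives the decoded value 0.
- Each individual neuron tends to a constant independent of $u$, except that $\tanh(u/\lambda)$ tends to $2H(u)-1$.

*The fields.* Choose $y_*\in[\eta,1)$ bounding the absolute values of all coordinates in the $Y_\nu$, and choose $\theta_*$ with $\tanh y_*<\theta_*<\tanh1$. Besides $Q$ and the register neurons, we use workers named $p$, $d_\pm$, $o_1$, $o_2$, $l_0$, $l_*$, and $k_i,l_i$ for $i\in A$.

Define the reset signal

$$d(s)=1+\tfrac12(s_{d_+}+s_{d_-}).$$

With decoded values for $w_\mu$ and $w'_\mu$, put

$$\Psi=\sum_{\mu=1}^m\bigl((w_\mu-w_\mu')\operatorname{artanh}\beta_\mu^0+w_\mu'\operatorname{artanh}\beta_\mu^1\bigr).$$

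On the cube, $|\Psi|\le\Psi_*$ for a constant $\Psi_*$ independent of $\lambda$. Fix $\Gamma$ with $\tanh(\Gamma/2-\Psi_*)>1-1/(4q)$. The functions $g_j$ are as follows.

| Worker | $g_j$ |
|---|---|
| $p$ | $s_{m+1}$ |
| $d_\pm$ | $\Theta(\pm s_p-\theta_*)$ |
| $k_i$ | $\lambda s_i$ |
| $l_i$ | $s_{k_i}+R(1-d)$ |
| $l_0$ | $\lambda+R(1-d)$ |
| $l_*$ | $R(1-d)$ |
| register neuron | its argument of $\tanh$ above, plus $Rd$ |
| $o_1$ | $1-e_{T-2}+Rd$ |
| $o_2$ | $s_{o_1}+Rd$ |
| $j\in Q$ | $\gamma_j(\Gamma s_{o_2}+\Psi+Rd)$ |
| any other worker | $0$ |

Registers in these fields always stand for their decoded values. In the term that the program adds at step 0, we replace $y_i$ by $(s_{l_i}-s_{l_*})/\lambda$ and the constant 1 by $(s_{l_0}-s_{l_*})/\lambda$. All the fields are then affine and independent of time.

The number of workers needed is at most

$$(m+1)+5+(4m+4)+(15m+8)+(2m+6)=22m+24.$$

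At most $4m+2$ neurons are not workers, so $n\ge26(m+1)$ suffices.

We take limits in the order $\Theta\to\infty$, then $R\to\infty$, then $\lambda\downarrow0$. All estimates below are uniform over the admissible states and the allowed recorder sequences. Finite parameters are therefore obtained by choosing first $\lambda$, then $R$, then $\Theta$.

*Times 1 and 2.* At a vertex, $d\in\{0,1,2\}$. For $R\ge2$, admissibility gives

$$|s_p(1)|\ge\tanh1,\qquad|s_{o_2}(1)|\ge\tanh1.$$

In the limit $\Theta\to\infty$, it also gives $s_{d_\pm}(1)\in\{-1,1\}$, so $d(s(1))\in\{0,1,2\}$.

Suppose that $|s_{o_2}|\ge1/2$ and $d\in\{0,1,2\}$ at some state. For large $R$, every $j\in Q$ then has $|g_j|\ge\Gamma/2-\Psi_*$. This applies at the vertex $s^0$ and at time 1. Hence, at times 1 and 2, each coordinate in $Q$ is within $1/(4q)$ of $\pm1$. Since $q$ is odd, $|\bar s|\ge3/(4q)$ at both times.

*Time 3.* We have $|s_p(1)|>\theta_*$, whereas $|s_p(t)|\le\tanh y_*<\theta_*$ for $t\ge2$. In the limit $\Theta\to\infty$, the signal $d$ therefore equals 1 at time 2 and 0 at all later times.

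Now let $R\to\infty$. At time 3, all register neurons and $o_1,o_2$ equal 1, and $s_Q=\gamma$. In particular, all decoded registers are 0. With $y=s_A(1)$, we also have

$$s_{l_i}(3)=\tanh\tanh(\lambda y_i),\qquad s_{l_0}(3)=\tanh\lambda,\qquad s_{l_*}(3)=0.$$

From time 4 on, these loading neurons all equal 1. Thus the input term is supplied at time 3 only, and it tends to its intended value as $\lambda\downarrow0$. No worker at time 3 depends any longer on the admissible initial state.

*Later times.* On the compact sets $Y_\nu$, the arguments of the program up to step $T+1$ are bounded, and those of $H$ are bounded away from zero. By induction, as $\lambda\downarrow0$, the decoded registers at time $t+3$ converge uniformly to the program registers at step $t$, for $0\le t\le T+2$.

In this limit, $e_{T-2}$ first equals 1 at time $T+1$. Hence

$$s_{o_2}(t)\ge\tanh\tanh1>\tfrac12\quad(3\le t\le T+2),\qquad s_{o_2}(t)=0\quad(T+3\le t\le T+5).$$

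The first relation gives $\bar s(t)>1-1/(4q)$ for $4\le t\le T+3$. Together with the estimates at times 1, 2 and 3, this proves (i).

At times $T+3$ and $T+4$, the value of $\Psi$ tends to $\operatorname{artanh}\beta_\nu^0$ and $\operatorname{artanh}\beta_\nu^1$, respectively. Therefore $s_Q(T+4+i)\to\beta_\nu^i\gamma$ for $i=0,1$.

At times $T+4$ and $T+5$, each register neuron has a limit that depends only on the program and on $\nu$, and is the same at both times. The neurons $d_\pm$ tend to $-1$, and the loading neurons tend to 1. The neurons $k_i,o_1,o_2$ and the unused workers tend to 0. Finally, $|s_p|\le\tanh\eta<\eta$. These limits, with $z_p^\nu=0$, define $z^\nu$ independently of the numbers $\beta_\mu^i$, and (ii) follows. □
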